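\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Divergence and Monotonicity without\\ Three Orthogonal States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harremo\"es proved that a monotone regret function on the states of a finite dimensional $C^*$-algebra is proportional to information divergence, provided that there are three orthogonal states. We drop this proviso and determine, for every finite dimensional $C^*$-algebra, all continuous convex functions whose regret is monotone. The new case is the qubit. There monotonicity is equivalent to unitary invariance together with concavity of two explicit functions of the Bloch radius. On the open Bloch ball, and on every open Euclidean ball of finite dimension at least two, the non-zero monotone regret functions correspond, up to scale, exactly to the odd $1$-Lipschitz functions on the real line. No smoothness is assumed. For the qubit we also determine when equality of regrets implies sufficiency and which Tsallis entropies give a monotone regret. Finally we answer a question of Harremo\"es by showing that joint convexity does not imply monotonicity on the qubit, even when sufficiency holds.
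\end{abstract}

\section{Introduction}

Information divergence has been tied to the notion of sufficiency since the work of Kullback and Leibler \cite{KL}. For density matrices it is
\[
D(\rho\Vert\sigma)=\tr[\rho\ln\rho-\rho\ln\sigma].
\]
It is the regret function of an optimization problem, and it never increases when the two states are processed in the same way. These two properties often determine it. Jiao et al.\ \cite{Jiao} proved this for Bregman divergences on alphabets with at least three letters. Harremo\"es \cite{H17} proved that on a finite dimensional $C^*$-algebra with at least three orthogonal states, each of the conditions called monotonicity, sufficiency and locality forces a regret function to be a multiple of $D$.

That theorem leaves out the bit and the qubit. On these systems locality is void and sufficiency is only a symmetry condition \cite{Jiao,H18}, so the substantial condition is monotonicity. It was studied in \cite{H18} for balls, which are the state spaces of spin factors. Partial results were obtained there, but the characterization was left open. In \cite{H17} it was asked whether joint convexity implies monotonicity when there are only two orthogonal states.

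We solve both problems. On the qubit the regret of a convex function $F$ is monotone exactly when $F$ is an affine function plus a function $f$ of the Bloch radius with
\[
f'(\tanh s)=c\,\sinh s\cdot\exp\Big(-\int_0^s\tanh\eta(\xi)\,d\xi\Big),
\]
where $c\ge0$ and $\eta$ is odd and $1$-Lipschitz. This completes the classification for all finite dimensional $C^*$-algebras (Theorem \ref{thm:main}).

We first describe how affine maps act on a ball and turn monotonicity into an inequality between Hessians. Then we introduce the functions that occur, prove the classification, and derive its consequences.

\section{Structure of the state space}

The states of a finite dimensional $C^*$-algebra are its density matrices. Let $n$ be the maximal number of mutually orthogonal states. For $n=1$ the state space is a point. For $n=2$ the algebra is $\mathbb C\oplus\mathbb C$ or $M_2(\mathbb C)$. The first is the \emph{bit}, with state space $[-1,1]$. The second is the \emph{qubit}, whose state space is the closed unit ball of $\mathbb R^3$. The state with Bloch vector $x$ has eigenvalues $(1\pm|x|)/2$, and unitary conjugations act as rotations.

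An \emph{affinity} is an affine map of a convex set into itself. A \emph{channel} is an affinity given by a completely positive trace preserving map. We write $B_d$ for the open unit ball of $\mathbb R^d$. An affinity of the closed ball that sends an interior point to the sphere is constant, because the points of the sphere are extreme. Hence the open and the closed ball have the same non-constant affinities.

To a point $x\in B_d$ and a vector $v\in\mathbb R^d$ we attach the Gram matrix
\[
M=\begin{pmatrix}a&b\\ b&t\end{pmatrix}
=\begin{pmatrix}|v|^2&x\cdot v\\ x\cdot v&|x|^2\end{pmatrix},
\]
so that $|x+\tau v|^2=a\tau^2+2b\tau+t$. If $\Phi$ is an affinity with linear part $T$, then $M^\Phi$ denotes the Gram matrix of the point $\Phi(x)$ and the vector $Tv$. Matrices are compared in the positive semidefinite order, and we put
\[
E=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad M_\lambda=\lambda M+(1-\lambda)E .
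\]

We need Yakubovich's S-lemma \cite{PT}. It says that if $p,q$ are real polynomials of degree at most two on $\mathbb R^d$, if $p$ is positive somewhere, and if $q\ge0$ wherever $p\ge0$, then $q\ge\lambda p$ on $\mathbb R^d$ for some $\lambda\ge0$. The corresponding description of positive maps on the cone over a ball is due to Loewy and Schneider \cite{LS}.

\begin{lem}\label{lem:S}
For every non-constant affinity $\Phi$ of $B_d$ there is $\lambda\in(0,1]$ such that $M^\Phi\le M_\lambda$ for all $x$ and $v$.
\end{lem}
\begin{proof}
The S-lemma gives $\lambda\geq0$ with $1-|\Phi(y)|^2\ge\lambda(1-|y|^2)$ for all $y\in\mathbb R^d$. Taking $y=0$ shows that $\lambda\le1$. The left side is unbounded below, so $\lambda>0$. Taking $y=x+\tau v$ shows that the quadratic form of $M_\lambda-M^\Phi$ is non-negative at $(\tau,1)$ for all real $\tau$, and hence everywhere.
\end{proof}

Thus an affinity acts on a Gram matrix in two steps: it moves the matrix towards $E$, and then it decreases it. The next lemma realizes the two steps separately. Its second part is the familiar fact that a channel can increase the overlap of two pure states, a special case of a theorem of Alberti and Uhlmann \cite{AU}.

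\begin{lem}\label{lem:maps}
Let $d\ge2$, and let $x\in B_d$ and $v$ be linearly independent. Each of the following matrices equals $M^\Phi$ for some affinity $\Phi$, which can be chosen as a channel if $d=3$.
\begin{itemize}
\item[(a)] $M-\epsilon\zeta\zeta^{T}$, where $\zeta\in\mathbb R^2\setminus\{0\}$ and $\epsilon>0$ is sufficiently small.
\item[(b)] $M_\lambda$, where $0<\lambda<1$.
\end{itemize}
\end{lem}
\begin{proof}
Let $P$ be the plane spanned by $x$ and $v$.

(a) Choose $e\in P$ with $(e\cdot v,e\cdot x)=\zeta^T$, and let $\ell$ be the line through $0$ in $P$ orthogonal to $e$. Let $\Phi$ be the linear map that is the identity on $\ell$ and multiplication by $(1-\epsilon|e|^2)^{1/2}$ on $\ell^\perp$. For $y,y'\in P$ we have $\Phi(y)\cdot\Phi(y')=y\cdot y'-\epsilon(e\cdot y)(e\cdot y')$, as required. For $d=3$ this map is a dephasing channel.

(b) First let $d=3$. The line $x+\tau v$ meets the sphere in two pure states. Represent them by unit vectors $\psi_\pm\in\mathbb C^2$ with inner product $k\in[0,1)$. The distance between their Bloch vectors is $2\sqrt{1-k^2}$. Define $k'>k$ by $1-k'^2=\lambda(1-k^2)$. Choose unit vectors $\psi'_\pm$ with inner product $k'$ and Bloch vectors in $P$, and unit vectors $\phi_\pm$ with inner product $k/k'$. Then $\psi_\pm\mapsto\psi'_\pm\otimes\phi_\pm$ extends to an isometry, and tracing out the second factor gives a channel $\Phi$.

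The quadratic polynomials $1-|\Phi(x+\tau v)|^2$ and $1-|x+\tau v|^2$ have the same two zeros, and the ratio of their leading coefficients is $\lambda$. So the first is $\lambda$ times the second, which means that $M^\Phi=M_\lambda$.

For other $d$, project orthogonally on $P$, regard $P$ as a plane in $\mathbb R^3$, apply the channel just constructed, and project on $P$ again.
\end{proof}

\section{Optimization}

If each action has a payoff that is affine in the state, the optimal payoff $F$ is a convex function. The regret measures the loss from acting on a wrong state. We use the definitions of \cite{H17}.

\begin{Definition}
Let $F$ be a continuous convex function on a convex set. Its \emph{regret function} is
\[
D_F(x,y)=F(x)-F(y)-\lim_{\tau\downarrow0}\frac{F(y+\tau(x-y))-F(y)}{\tau}\in[0,\infty].
\]
It is \emph{monotone under} an affinity $\Phi$ if $D_F(\Phi(x),\Phi(y))\le D_F(x,y)$ for all $x,y$. It is \emph{monotone} if this holds for every affinity.
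\end{Definition}

Adding an affine function to $F$ does not change $D_F$. If $H$ is the von Neumann entropy, then $D_{-H}$ is information divergence.

\begin{lem}\label{lem:convex}
$D_F$ is monotone under $\Phi$ if and only if $G=F-F\circ\Phi$ is convex.
\end{lem}
\begin{proof}
We have $D_F(\Phi(x),\Phi(y))=D_{F\circ\Phi}(x,y)$. If $G$ is convex, then $D_F=D_{F\circ\Phi}+D_G\ge D_{F\circ\Phi}$.

Conversely, restrict all functions to a segment parametrized by $[0,1]$. Both $F$ and $F\circ\Phi$ are differentiable at all but countably many $\tau\in(0,1)$. At such a point monotonicity gives $G(i)\ge G(\tau)+(i-\tau)G'(\tau)$ for $i=0,1$. Hence $G(\tau)\le(1-\tau)G(0)+\tau G(1)$. By continuity this holds for all $\tau$.
\end{proof}

In particular, if $F$ is continuous on a closed ball, monotonicity may be tested on the open ball. For smooth $F$ the lemma says that the Hessian is a metric that is contracted by $\Phi$. Studying divergences through such metrics goes back to \v Cencov \cite{Cencov} and Petz \cite{Petz}. Their classifications use maps between systems of all sizes, while only maps of a single system are available here.

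\begin{Definition}
A \emph{profile} is an even function $f\in C^2(-1,1)$ with $f''>0$. It is \emph{regular} if $f''$ is locally Lipschitz. With a profile we associate the positive even functions
\[
u(r)=\frac{f'(r)}{r},\qquad w(r)=\frac{1}{u(r)},\qquad z(r)=(1-r^2)\,u(r),
\]
where $u(0)=f''(0)$.
\end{Definition}

Let $f$ be a regular profile, let $F(x)=f(|x|)$, and write $r=|x|=\sqrt t$ and $U(t)=u(r)$. The Hessian of $F$ has eigenvalue $f''(r)$ along $x$ and eigenvalue $u(r)$ on $x^\perp$. Both tend to $f''(0)$ at the center, so $F$ is $C^2$ and strictly convex. Moreover
\begin{equation}\label{eq:Gamma}
\nabla^2F(x)[v,v]=\Gamma(M):=U(t)\,a+2U'(t)\,b^2 ,
\end{equation}
where the last term is read as $0$ if $t=0$. That term is at most $|f''(r)-u(r)|\,a$ in absolute value, so $\Gamma$ is continuous on the positive semidefinite matrices with $t<1$. It is locally Lipschitz where $t>0$. By Lemma \ref{lem:convex},
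\begin{equation}\label{eq:test}
D_F\text{ is monotone under }\Phi\iff\Gamma(M^\Phi)\le\Gamma(M)\text{ for all }x,v.
\end{equation}

Call $t\in(0,1)$ \emph{good} if $U''(t)$ exists. Almost every $t$ is good. For good $t$ and $g\in\{w,z\}$ put
\begin{equation}\label{eq:Q}
Q_g(M)=\frac{g'(r)}{r}\Big(a-\frac{b^2}{t}\Big)+g''(r)\,\frac{b^2}{t}.
\end{equation}
The following identities connect the two steps in Lemma \ref{lem:S} with the functions $w$ and $z$.

\begin{lem}\label{lem:id}
If $t$ is good, then $\Gamma$ is differentiable at $M$, with $d\Gamma=\tr[N\,dM]$ and
\[
N=N(M)=\begin{pmatrix}U&2U'b\\ 2U'b&U'a+2U''b^2\end{pmatrix}.
\]
Furthermore
\begin{equation}\label{eq:id}
\det N=-\tfrac12U^3\,Q_w(M),\qquad \tr[N(M-E)]=-\tfrac12\,Q_z(M).
\end{equation}
\end{lem}
\begin{proof}
Differentiating (\ref{eq:Gamma}) gives $N$. If $g(r)=V(r^2)$, then $Q_g=2V'a+4V''b^2$. For $V=1/U$ and for $V=(1-t)U$ this gives
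\begin{align*}
-\tfrac12U^3Q_w&=UU'a+(2UU''-4U'^2)b^2,\\
-\tfrac12Q_z&=Ua+4U'b^2-(1-t)(U'a+2U''b^2).
\end{align*}
The right sides are $\det N$ and $\tr[N(M-E)]$.
\end{proof}

\section{Examples}

We now introduce the functions that appear in the classification.

\begin{Definition}
Let $\mathcal L$ be the set of odd functions $\eta:\mathbb R\to\mathbb R$ with $|\eta(s)-\eta(s')|\le|s-s'|$. For $\eta\in\mathcal L$ define $f_\eta$ by $f_\eta(0)=0$ and
\begin{equation}\label{eq:feta}
f_\eta'(\tanh s)=\sinh s\cdot\exp\Big(-\int_0^s\tanh\eta(\xi)\,d\xi\Big),
\end{equation}
and put $F_\eta(x)=f_\eta(|x|)$ on $B_d$.
\end{Definition}

Write $I(s)$ for the integral in (\ref{eq:feta}). At $r=\tanh s$ we have
\begin{equation}\label{eq:eigen}
u(r)=e^{-I(s)}\cosh s,\qquad
f_\eta''(r)=e^{-I(s)}\cosh^3s\,\big(1-\tanh s\,\tanh\eta(s)\big).
\end{equation}
So $f_\eta$ is a regular profile with $f_\eta''(0)=1$. Since $dr=ds/\cosh^2s$, the function $F_\eta$ extends continuously to the closed ball if and only if
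\begin{equation}\label{eq:bounded}
\int_0^\infty e^{-s-I(s)}\,ds<\infty .
\end{equation}
This holds, for instance, whenever $\eta$ is bounded below on $[0,\infty)$.

\begin{Example}\label{ex:four}
The following cases are read off from (\ref{eq:feta}). The names refer to the qubit, where $4\det\rho=1-|x|^2$.
\begin{center}
\begin{tabular}{lll}
$\eta(s)$ & $F_\eta(x)$ & \\ \hline
$s$ & $\frac12|x|^2$ & Brier score\\
$\artanh(\coth s-1/s)$ & $\ln2-H$ & logarithmic score\\
$0$ & $1-\sqrt{1-|x|^2}$ & square root of the determinant\\
$-s$ & $-\frac12\ln(1-|x|^2)$ & logarithm of the determinant
\end{tabular}
\end{center}
\end{Example}

\begin{lem}\label{lem:pair}
For a profile $f$, the functions $w$ and $z$ are both concave on $(-1,1)$ if and only if $f=f(0)+cf_\eta$ with $c>0$ and $\eta\in\mathcal L$. The pair $(c,\eta)$ is unique.
\end{lem}
\begin{proof}
Under either condition $w$ has a locally Lipschitz derivative. For the second condition this follows from (\ref{eq:eigen}). Under the first, $\ln w$ and $\ln z$ are concave with sum $\ln(1-r^2)$. So the distributional second derivative of $\ln w$ lies between $(\ln(1-r^2))''$ and $0$, and it is locally bounded.

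Put $m(s)=w(\tanh s)\cosh s$. Then $z(\tanh s)\cosh s=1/m(s)$. For any $g$ with a locally Lipschitz derivative,
\[
\Big(\frac{d^2}{ds^2}-1\Big)\big[g(\tanh s)\cosh s\big]=\frac{g''(\tanh s)}{\cosh^3s}
\]
almost everywhere. In terms of the odd function $\theta=m'/m$ this gives
\begin{equation}\label{eq:riccati}
\frac{w''(\tanh s)}{\cosh^3s}=m\,(\theta'+\theta^2-1),\qquad
\frac{z''(\tanh s)}{\cosh^3s}=\frac{-\theta'+\theta^2-1}{m}.
\end{equation}
Hence $w$ and $z$ are both concave if and only if $|\theta'|\le1-\theta^2$ almost everywhere.

This inequality holds if $\theta=\tanh\eta$ with $\eta\in\mathcal L$. Conversely, suppose that it holds. On the largest interval around $0$ where $|\theta|<1$, the function $\eta=\artanh\theta$ satisfies $|\eta'|\le1$. Thus $|\theta(s)|\le\tanh|s|$ there, so the interval is all of $\mathbb R$ and $\eta\in\mathcal L$.

Finally $f'(\tanh s)=\sinh s/m(s)$. Therefore $\theta=\tanh\eta$ is equivalent to $f'=cf'_\eta$, and then $c=1/m(0)$. This also proves uniqueness.
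\end{proof}

\section{Sufficiency conditions}

The main result has no restriction on the number of orthogonal states, apart from excluding a one-point state space.

\begin{thm}\label{thm:main}
Let $F$ be a continuous convex function on the state space of a finite dimensional $C^*$-algebra with $n\ge2$. The following conditions are equivalent.
\begin{enumerate}
\item $D_F$ is monotone.
\item $D_F$ is monotone under channels.
\item Up to an affine function, $F$ has the following form.
\begin{itemize}
\item If $n\ge3$, then $F=-cH$ with $c\ge0$.
\item On the bit, $F$ is $C^2$ on $(-1,1)$, $F''$ is even, and $(1-r)^2F''(r)$ is non-increasing.
\item On the qubit, $F=cF_\eta$, where $c\ge0$ and $\eta\in\mathcal L$ satisfies (\ref{eq:bounded}).
\end{itemize}
\end{enumerate}
\end{thm}

The three cases are treated in the next three subsections. The first is the theorem of \cite{H17}, the second is essentially known, and the third is new. On the qubit the equivalence of the first two conditions can also be obtained from \cite{AU}.

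\subsection{Locality}

A regret function is \emph{local} if $D_F(\rho,\tau\rho+(1-\tau)\sigma)$, for fixed $\rho$ and $\tau\in(0,1)$, has the same value for all states $\sigma$ orthogonal to $\rho$. The main theorem of \cite{H17} states that for $n\ge3$ and $F$ continuous and convex, locality, monotonicity, and the form $F=-cH+\text{affine}$ with $c\geq 0$ are equivalent. Its proof uses the monotonicity of information divergence under positive maps \cite{MHR}.

For $n\ge3$ it only remains to note that monotonicity under channels implies locality, and for this the maps of \cite{H17} suffice. Let $p$ be the support projection of $\rho$, and let $\sigma,\sigma'$ be orthogonal to $\rho$. The channel
\[
\omega\mapsto\tr[p\omega]\,\rho+\tr[(1-p)\omega]\,\sigma'
\]
fixes $\rho$ and sends $\sigma$ to $\sigma'$. This gives one inequality between the two regrets, and exchanging $\sigma$ and $\sigma'$ gives the other.

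\subsection{Monotonicity on the bit}

Monotone Bregman divergences other than $D$ on a binary alphabet were exhibited in \cite{Jiao}, and a second derivative test based on dilations appears in \cite{H18}. We include a proof because we need the regularity that it yields.

\begin{Prop}\label{prop:bit}
Let $f$ be convex on $(-1,1)$. Then $D_f$ is monotone if and only if $f$ is $C^2$, $f''$ is even, and $(1-r)^2f''(r)$ is non-increasing. In that case $f''$ is either identically zero, or positive and locally Lipschitz.
\end{Prop}
\begin{proof}
Assume monotonicity and regard $f''$ as a measure. By Lemma \ref{lem:convex} the function $f(r)-f(-r)$ is convex. It is also odd, so it is linear, and $f''$ is even.

For $h>0$ consider the dilation $\Phi(r)=1-e^{-h}(1-r)$. Lemma \ref{lem:convex} gives $e^{-h}f''(\Phi(A))\le f''(A)$ for all Borel sets $A$. Let $\nu$ be the image of the measure $(1-r)f''$ under the substitution $\xi=-\ln(1-r)$. Since $e^{-h}(1-r)=1-\Phi(r)$, the inequality becomes $\nu(J+h)\le\nu(J)$ for all Borel sets $J\subset(-\ln2,\infty)$. So the distributional derivative of $\nu$ is non-positive, and $\nu$ has a non-increasing density. Equivalently, $f''$ has a density and $(1-r)^2f''(r)$ is non-increasing.

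Combining this with its reflection we get, for $r_1<r_2$ outside a null set,
\[
\Big(\frac{1+r_1}{1+r_2}\Big)^2f''(r_1)\le f''(r_2)\le\Big(\frac{1-r_1}{1-r_2}\Big)^2f''(r_1).
\]
Hence the density vanishes or has a positive locally Lipschitz version.

Conversely, the stated conditions give $(f\circ\Phi)''\le f''$ for the dilations above and for the reflection. Every non-constant affinity of the interval is a composition of such maps.
\end{proof}

\subsection{Monotonicity on balls}

\begin{thm}\label{thm:ball}
Let $d\ge2$ and let $F:B_d\to\mathbb R$ be convex and not affine. The following conditions are equivalent.
\begin{itemize}
\item[(i)] $D_F$ is monotone.
\item[(ii)] $F(x)$ is an affine function plus $f(|x|)$, where $f$ is a profile for which
\[
w(r)=\frac{r}{f'(r)}\qquad\text{and}\qquad z(r)=\frac{(1-r^2)f'(r)}{r}
\]
are concave on $(-1,1)$.
\item[(iii)] $F$ is an affine function plus $cF_\eta$, where $c>0$ and $\eta\in\mathcal L$.
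\end{itemize}
The pair $(c,\eta)$ is determined by $D_F$. For $d=3$ the conditions are also equivalent to monotonicity under the channels that map $B_3$ into itself.
\end{thm}
\begin{proof}
By Lemma \ref{lem:pair}, (ii) and (iii) are equivalent and the profile in (ii) is regular. Uniqueness follows from the same lemma, because $D_F(x,0)=f(|x|)-f(0)$.

\emph{(i) implies (ii).} For $d=3$ we use only channels. Let $R$ be a rotation. Lemma \ref{lem:convex}, applied to $R$ and $R^{-1}$, shows that $F-F\circ R$ is both convex and concave, hence affine. Averaging over the rotation group shows that $F$ differs from a rotation invariant function by an affine function. So we may assume that $F(x)=f(|x|)$ with $f$ even, convex and not constant.

An affinity of a diameter extends to the ball by first projecting orthogonally on the diameter. For $d=3$ this extension is a measurement followed by a preparation, so it is a channel. Therefore $D_f$ is monotone on $(-1,1)$, and $f$ is a regular profile by Proposition \ref{prop:bit}.

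Fix a good $t=r^2$ and a positive definite matrix $M$ with lower right entry $t$. It is the Gram matrix of a linearly independent pair. By Lemma \ref{lem:maps} and (\ref{eq:test}),
\[
\Gamma(M-\epsilon\zeta\zeta^T)\le\Gamma(M),\qquad\Gamma(M_\lambda)\le\Gamma(M).
\]
Differentiating at $\epsilon=0$ and at $\lambda=1$ gives $N\ge0$ and $\tr[N(M-E)]\ge0$. By (\ref{eq:id}) we get $Q_w(M)\le0$ and $Q_z(M)\le0$.

In (\ref{eq:Q}) take $a=1$, first with $b=0$ and then with $b^2\uparrow t$. This shows that $w',z',w'',z''$ are all non-positive at $r$. This holds for almost every $r\in(0,1)$, and $w',z'$ are locally Lipschitz there. So $w$ and $z$ are concave and non-increasing on $[0,1)$. Being even, they are concave on $(-1,1)$.

\emph{(ii) implies (i).} An even concave function is non-increasing on $[0,1)$. So (\ref{eq:Q}) gives $Q_w(M)\le0$ and $Q_z(M)\le0$ for every $M\ge0$ with good $t$. Since $U>0$ and $\det N\ge0$, we also have $N(M)\ge0$ for these matrices.

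Let $\Phi$ be a non-constant affinity, take $\lambda$ from Lemma \ref{lem:S}, and fix $x$ and $v$. By (\ref{eq:test}) it suffices to prove
\begin{equation}\label{eq:chain}
\Gamma(M^\Phi)\le\Gamma(M_\lambda)\le\Gamma(M).
\end{equation}
We integrate along two segments. On a segment of Gram matrices where $t$ is not constant, $\Gamma$ is continuous, it is locally Lipschitz away from the end points, and $t$ is good almost everywhere. So it is enough to check the sign of the derivative given by Lemma \ref{lem:id}.

For $\lambda\le\mu\le1$ we have $dM_\mu/d\mu=M-E=(M_\mu-E)/\mu$, and the lower right entry of this matrix is not zero. Hence, almost everywhere,
\begin{equation}\label{eq:stepA}
\frac{d}{d\mu}\Gamma(M_\mu)=-\frac{Q_z(M_\mu)}{2\mu}\ge0 .
\end{equation}
This proves the second inequality in (\ref{eq:chain}).

For the first, put $\Delta=M_\lambda-M^\Phi\ge0$ and $L_\tau=M^\Phi+\tau\Delta$ for $0\le\tau\le1$. If $\Delta_{22}=0$, then $\Delta_{12}=0$, and $\Gamma$ increases by $U\Delta_{11}\ge0$ along the segment. If $\Delta_{22}>0$, then almost everywhere
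\begin{equation}\label{eq:stepB}
\frac{d}{d\tau}\Gamma(L_\tau)=\tr[N(L_\tau)\Delta]\ge0,
\end{equation}
because both matrices are positive semidefinite.
\end{proof}

Theorem \ref{thm:ball} for $d=3$, the remark after Lemma \ref{lem:convex}, and criterion (\ref{eq:bounded}) give the qubit case. This completes the proof of Theorem \ref{thm:main}.

\subsection{Sufficiency}

An affinity $\Phi$ is \emph{sufficient} for $x,y$ if some affinity, called a recovery map, sends $\Phi(x),\Phi(y)$ back to $x,y$. A regret function \emph{satisfies sufficiency} if it is preserved in this situation. Every monotone regret function does so. For information divergence Petz \cite{Petz88} proved the converse: a channel that preserves the divergence of two faithful states is sufficient for them. For other divergences on balls this converse was studied in \cite[Section 9]{H18}. The classification shows exactly when it holds.

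\begin{thm}\label{thm:equality}
Let $d\ge2$, $\eta\in\mathcal L$ and $F=F_\eta$. The following conditions are equivalent.
\begin{itemize}
\item[(i)] For all $x,y\in B_d$, every affinity $\Phi$ with $D_F(\Phi(x),\Phi(y))=D_F(x,y)$ is sufficient for $x,y$.
\item[(ii)] There is no neighborhood of the center on which $F$ equals $\frac12|x|^2$ or $-\frac12\ln(1-|x|^2)$.
\item[(iii)] $|\eta(s)|<s$ for all $s>0$.
\end{itemize}
If they hold and $x\ne y$, the recovery map can be chosen orthogonal, and on the qubit it can be chosen as a unitary conjugation.
\end{thm}
\begin{proof}
If $|\eta(s_0)|=s_0>0$, then the Lipschitz condition forces $\eta(s)=s$ throughout $[0,s_0]$ or $\eta(s)=-s$ throughout $[0,s_0]$. So (ii) and (iii) are equivalent by (\ref{eq:feta}) and Example \ref{ex:four}.

\emph{(iii) implies (i).} At $r=\tanh s$ we have $w=e^{I(s)}/\cosh s$ and $z=e^{-I(s)}/\cosh s$. So (iii) gives $w'<0$ and $z'<0$ on $(0,1)$. Thus $Q_w<0$, $Q_z<0$, and $N$ is positive definite, at every positive definite matrix with good $t$.

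If $x=y$, a constant map is a recovery map. Let $v=y-x\ne0$ and assume equality of the regrets. Then $\Phi$ is not constant. The convex function $G=F-F\circ\Phi$ has $D_G(x,y)=0$, so it is affine on the segment from $x$ to $y$. Hence both inequalities in (\ref{eq:chain}) are equalities.

For $0<\mu<1$ we have $\det M_\mu\ge\mu(1-\mu)a>0$. So (\ref{eq:stepA}) is strict, and $\lambda$ must be $1$. Suppose that $\Delta=M-M^\Phi\ne0$. If $\Delta_{22}=0$, then $\Gamma$ increases by $U\Delta_{11}>0$, a contradiction. If $\Delta_{22}>0$, there are two cases.
\begin{itemize}
\item If $M$ is positive definite, then so is $L_\tau\ge\tau M$ for $\tau>0$, and (\ref{eq:stepB}) is strict.
\item If $M$ has rank one, then $\Delta$ and $L_\tau$, for $\tau>0$, are positive multiples of $M$. At any such multiple $L$, with entries $a,b,t$ and $t$ good, we have
\[
\tr[N(L)L]=Ua+4U'b^2+tN_{22}\ge Ua>0,
\]
since $U'\ge0$ and $N\ge0$. Again (\ref{eq:stepB}) is strict.
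\end{itemize}
Both cases contradict equality, so $M^\Phi=M$. Pairs of vectors with the same Gram matrix are related by an orthogonal map, and in $\mathbb R^3$ by a rotation. This map is a recovery map.

\emph{(i) implies (ii).} We write two coordinates and set any others equal to zero. Suppose $F=\frac12|x|^2$ near the center. For small $\epsilon>0$, the projection on the first axis preserves the regret between the points $(\pm\epsilon,\epsilon)$. A recovery map would send $(\tau,0)$ to $(\tau,\epsilon)$ for all $|\tau|<1$, and would leave the ball.

Suppose $F=-\frac12\ln(1-|x|^2)$ near the center. Put $\Phi(x)=(\sqrt\lambda\,x_1,\sqrt{1-\lambda})$ with $\lambda<1$ close to $1$. On the first axis $F\circ\Phi-F$ is constant near $0$, so $\Phi$ preserves regret there. But $\Phi$ shortens distances. An affinity of a ball cannot increase distances, so there is no recovery map.
\end{proof}

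\section{Applications}

\subsection{Information theory}

Every monotone regret function on a ball of dimension at least two satisfies a Pinsker inequality and a matching upper bound.

\begin{cor}
For $\eta\in\mathcal L$ and $x,y\in B_d$,
\[
\tfrac12|x-y|^2\le D_{F_\eta}(x,y)\le\tfrac12\ln\frac{1-|y|^2}{1-|x|^2}-\frac{y\cdot(x-y)}{1-|y|^2}.
\]
The bounds are attained by $\eta(s)=s$ and $\eta(s)=-s$.
\end{cor}
\begin{proof}
Both eigenvalues (\ref{eq:eigen}) of the Hessian decrease when $\eta$ is increased on $[0,\infty)$, and $-s\le\eta(s)\le s$ there. Now use Taylor's formula
\begin{equation}\label{eq:taylor}
D_F(x,y)=\int_0^1(1-\tau)\,\nabla^2F(y+\tau(x-y))[x-y,x-y]\,d\tau .
\end{equation}
\end{proof}

\subsection{Scoring rules}

Adding two proper scoring rules adds their regret functions, so the monotone regret functions on $B_d$ form a convex cone. This cone has many extreme rays.

\begin{Prop}
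Let $d\ge2$ and $\eta\in\mathcal L$. If $|\eta'|=1$ almost everywhere, then $D_{F_\eta}$ spans an extreme ray of the cone. The union of these rays is dense in the cone for locally uniform convergence on $B_d\times B_d$.
\end{Prop}
\begin{proof}
Write $D_{F_\eta}$ as a sum of two non-zero monotone regret functions, with associated functions $w_i,z_i,\eta_i$. Then $z=z_1+z_2$ and $w=\Pi(w_1,w_2)$, where $\Pi(p,q)=pq/(p+q)$. The function $\Pi$ is concave with positive partial derivatives. So almost everywhere
\[
z''=z_1''+z_2'',\qquad w''\le\partial_1\Pi\cdot w_1''+\partial_2\Pi\cdot w_2'' ,
\]
and all terms on the right are non-positive. By (\ref{eq:riccati}), $w''=0$ means $\eta'=1$ and $z''=0$ means $\eta'=-1$, and likewise for $\eta_i$. Hence $\eta_i'=\eta'$ almost everywhere, so $\eta_i=\eta$.

Every element of $\mathcal L$ is a uniform limit of odd piecewise linear functions with slopes $\pm1$. Density follows from (\ref{eq:eigen}) and (\ref{eq:taylor}).
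\end{proof}

\subsection{Statistical mechanics}

The Tsallis entropy of order $\alpha>0$ leads to the convex function $\tr[\rho^\alpha]/(\alpha-1)$, which is replaced by $-H$ for $\alpha=1$. Let $D_\alpha$ be its regret function. These divergences were studied in \cite{PV,H18}. We claim no priority for the orders $\alpha\le2$; the point of the next result is the exact range.

\begin{thm}\label{thm:tsallis}
For $\alpha>0$, the divergence $D_\alpha$ is monotone on the qubit if and only if $\alpha\in(0,2]\cup[3,4]$.
\end{thm}
\begin{proof}
Put $\gamma=\alpha-2$. After scaling, $f''(r)=\frac12\big((1+r)^\gamma+(1-r)^\gamma\big)$. Thus $u(r)=\sum_{k\ge0}b_kr^{2k}$, where
\[
b_0=1,\qquad b_{k+1}=q_kb_k,\qquad q_k=\frac{2k-\gamma}{2k+2}\cdot\frac{2k+1-\gamma}{2k+3}.
\]
For $\gamma\in(-2,0]\cup[1,2]$ we have $0\le q_k\le1$. So $z=1-\sum_{k\ge1}(b_{k-1}-b_k)r^{2k}$ is concave. It remains to decide when $w$ is concave.

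\emph{Case $-2<\gamma\le0$.} For $\gamma=0$ we have $w=1$. Otherwise the numbers $q_k$ are positive and increasing. Kaluza's theorem \cite{Kaluza} says that if $b_0=1$, $b_k>0$, and $b_{k+1}/b_k$ is non-decreasing, then the reciprocal of $\sum b_kt^k$ is $1-\sum_{k\ge1}c_kt^k$ with $c_k\ge0$. Comparing coefficients gives $c_k\le b_k\le1$, so the series converges for $|t|<1$. Hence $w=1-\sum c_kr^{2k}$ is concave.

\emph{Case $0<\gamma<1$.} Here $w''(0)=-2b_1>0$.

\emph{Case $1\le\gamma\le2$.} All $b_k$ are non-negative, so $ru''\ge u'\ge0$ on $[0,1)$. The function
\[
u-2ru'=3u-2f''=\sum_k(1-4k)b_kr^{2k}
\]
is non-increasing on $[0,1)$, and its limit at $1$ is $2^\gamma(2-\gamma)/(\gamma+1)\ge0$. Therefore $uu''\ge2ru'u''\ge2u'^2$, which says that $w''\le0$.

\emph{Case $\gamma>2$.} With $\beta=\gamma+1$ we have $w=2\beta r/\big((1+r)^\beta-(1-r)^\beta\big)$. The term $(1-r)^\beta$ and its first two derivatives vanish at $r=1$. So $w''(r)\to\beta^2(\beta-3)2^{-\beta-1}>0$ as $r\uparrow1$.
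\end{proof}

\begin{Example}
For $\alpha=5$ we have $f''=1+3r^2$. The derivative of $(1-r)^2f''$ is $-2(1-r)(1-3r+6r^2)<0$. So $D_5$ is monotone on the bit but not on the qubit. Monotonicity on the qubit therefore cannot be tested on the diagonal states alone.
\end{Example}

\begin{Example}
For $\alpha=1$ the series above give $w''\le-2/3$ and $z''\le-4/3$. Let $\chi\neq0$ be smooth with compact support in an interval $J\subset(0,1)$. For small $\epsilon\ne0$ the function $-H+\epsilon\chi(|x|)$ still satisfies condition (ii) of Theorem \ref{thm:ball}. Its regret is monotone and is not proportional to $D$. Yet it equals $D$ on all pairs of states whose Bloch radii lie outside $J$, however short $J$ is.
\end{Example}

\subsection{Joint convexity}

Pitrik and Virosztek \cite{PV} showed that a jointly convex Bregman divergence may increase under a partial trace. The question in \cite{H17} concerns maps of a single system with two orthogonal states. Some symmetry must be assumed, since a quadratic form that is not rotation invariant gives a trivial counterexample. The natural assumption is sufficiency. On the bit the answer is then positive, because a dilation is a mixture of the identity and a constant map. On the qubit it is negative.

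\begin{thm}\label{thm:joint}
There are $p\in(3,4)$ and $\epsilon>0$ such that the Bregman divergence of
\[
F(x)=\tfrac12|x|^2+\epsilon|x|^p
\]
on the qubit is jointly convex and satisfies sufficiency, but is not monotone under channels.
\end{thm}
\begin{proof}
The regret of a rotation invariant convex function on a ball satisfies sufficiency \cite[Proposition 16]{H18}. We have $z(r)=(1-r^2)(1+\epsilon p|r|^{p-2})$. Since $p<4$, this exceeds $z(0)$ for small $r\ne0$. So the even function $z$ is not concave, and monotonicity under channels fails by Theorem \ref{thm:ball}.

By (\ref{eq:taylor}), joint convexity follows if $g(x,v)=\nabla^2F(x)[v,v]$ is convex in $(x,v)$ for $|x|\le1$. Put $\Psi(x)=|x|^p$. For $p=4$,
\[
\nabla^4\Psi(x)[v,v,h,h]=8|v|^2|h|^2+16(v\cdot h)^2 .
\]
By continuity in $p$, compactness of the unit sphere, and homogeneity, we can fix $p\in(3,4)$ and $C>0$ such that for $r=|x|>0$
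\[
\nabla^4\Psi(x)[v,v,h,h]\ge r^{p-4}|v|^2|h|^2,\qquad
|\nabla^3\Psi(x)[v,h,k]|\le Cr^{p-3}|v||h||k| .
\]
The second derivative of $g$ at $(x,v)$ in the direction $(h,k)$ is
\[
2|k|^2+\epsilon\big(\nabla^4\Psi[v,v,h,h]+4\nabla^3\Psi[v,h,k]+2\nabla^2\Psi[k,k]\big).
\]
Put $X=|v||h|$. Since $\Psi$ is convex, this expression is at least
\[
2|k|^2-4\epsilon Cr^{p-3}X|k|+\epsilon r^{p-4}X^2,
\]
which is non-negative when $2\epsilon C^2r^{p-2}\le1$. Take $\epsilon=1/(2C^2)$. Then $g$ is convex along all segments that avoid $x=0$. These segments are dense and $g$ is continuous, so $g$ is convex.
\end{proof}

\section{Concluding remarks}

With three orthogonal states, monotonicity leaves one free constant. On the qubit it leaves a constant and a Lipschitz function. The two bounds on the slope of that function have separate origins. The bound $\eta'\le1$, which is concavity of $w$, comes from dephasing. The bound $\eta'\ge-1$, which is concavity of $z$, comes from channels that bring two pure states closer together. The substitution $\eta\mapsto-\eta$ exchanges $w$ and $z$, so it is an involution on the normalized monotone regret functions of the open ball. It exchanges the Brier score with the logarithm of the determinant, which are the two exceptional functions in Theorem \ref{thm:equality}.

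Theorem \ref{thm:joint} shows that joint convexity cannot replace the two concavity conditions. We have not classified the jointly convex Bregman divergences on the qubit.

\end{document}
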